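# Least Angle Regression under Linear Sparsity: Exact Asymptotics and the Cost of Never Dropping a Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many selection procedures are built on least angle regression (LARS), but their high dimensional theory is usually proved for the Lasso, which unlike LARS can drop variables. This paper analyzes LARS itself. On any design with well conditioned sparse submatrices, LARS attains the minimax estimation rate within $O(s)$ steps, where $s$ is the true model size. On Gaussian designs with $s$, the sample size $n$ and the dimension $p$ proportional, its selection path converges to a deterministic limit, described by the exit time of an integrated Brownian motion. The limit shows that LARS does not attain the Donoho–Tanner phase transition. When $s/p$ is small, exact recovery takes at least a constant times $s$ more observations for LARS than for the Lasso, under every bounded coefficient distribution. Conversely, $(2\log 2+o(1))s$ extra observations always suffice, and the constant $2\log 2$ is best possible.

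*Keywords:* Greedy algorithm; Least angle regression; Linear sparsity; Phase transition; State evolution

## 1 Introduction

Least angle regression (Efron et al., 2004) is a standard way to generate a sequence of sparse models. If it is modified to drop a variable whose coefficient returns to zero, it computes the Lasso path (Tibshirani, 1996). The two methods are therefore often treated as interchangeable. For example, Fu and Fan (2014) build stable adaptive model selection (SAMS) from thresholded LARS and least squares refitting, but prove their theorems with the Lasso in place of LARS. The substitution is convenient because the Lasso solves a convex program, whereas a LARS model depends on the entire preceding path.

The Lasso is well understood in high dimensions. Bickel et al. (2009) give rates of convergence for fixed designs. For Gaussian designs with linear sparsity, Donoho (2006) and Donoho and Tanner (2009) locate the phase transition for exact recovery, Bayati and Montanari (2012) find the exact risk, and Su et al. (2017) describe the false discoveries along the path.

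Much less is known about LARS. Donoho and Tsaig (2008) show that it recovers the true model in $s$ steps under a coherence condition, which for $p\ge2n$ forces $s=O(\sqrt n)$. Su (2018) locates the first false selection, on an initial stretch where LARS and the Lasso coincide. Gregory and Nordman (2026) develop large sample inference for the LARS path. Under linear sparsity, the evidence comes from simulations (Donoho and Stodden, 2006; Donoho and Tsaig, 2008; Maleki and Donoho, 2010), which place the breakdown of LARS near the Donoho–Tanner curve. To our knowledge, it has remained open whether the two transitions coincide, and even whether LARS recovers signals of linear sparsity at all when $p>n$.

We answer both questions. At the level of rates, LARS is as good as the Lasso under sparse eigenvalue conditions. At the level of phase transitions, it is strictly worse. We derive the exact limit of its selection path and use it to measure the loss. LARS succeeds whenever the Lasso would succeed with twice as many noise variables, and the factor two cannot be lowered.

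Several ingredients have precedents. Viewing a homotopy method as motion in the dual polytope is standard (see Plumbley, 2006), and walks that stick to facets appear in Lovett and Meka (2015). Our fixed design theorem is a counterpart of the theorem of Zhang (2011) for orthogonal matching pursuit, with a different proof. Fletcher and Rangan (2012) observed that the correlations of a noise variable with nested residuals form a time-changed Brownian motion. We extend this to all variables by Gaussian conditioning, in the manner of Bolthausen (2014).

Section 2 describes LARS and its limit, and Section 3 states the results. The proofs are in the appendices.

## 2 Least Angle Regression and Its Limit

We work with the model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\tag{1}$$
where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is $n\times p$. Columns are scaled to have length about one, so our $\mathbf X$ corresponds to $n^{-1/2}\mathbf X$ in Fu and Fan (2014). We write $\mathbf P_{\mathcal A}$ for the projection onto the span of the columns in $\mathcal A$, and $\|\cdot\|$ for the Euclidean norm.

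### 2.1 The algorithm as a walk in a polytope

LARS lowers the common absolute correlation $\lambda$ between the active variables and the residual. A new variable enters when its absolute correlation reaches $\lambda$. Let $\widehat{\boldsymbol\beta}^\lambda$ be the estimate at level $\lambda$. Between two entries the residual is $(I-\mathbf P_{\mathcal A})\mathbf y$ plus $\lambda$ times a fixed vector. In terms of $t=1/\lambda$ and $\boldsymbol\theta(t)=t(\mathbf y-\mathbf X\widehat{\boldsymbol\beta}^\lambda)$, the algorithm is therefore
$$\boldsymbol\theta(0)=\mathbf 0,\qquad \boldsymbol\theta'(t)=\mathbf r(t):=(I-\mathbf P_{\mathcal A(t)})\mathbf y,\qquad \mathcal A(t)=\{j:|\mathbf x_j^T\boldsymbol\theta(t)|=1\},\tag{2}$$
with right derivatives. The point $\boldsymbol\theta$ moves in the polytope $\{\|\mathbf X^T\boldsymbol\theta\|_\infty\le1\}$ and sticks to each facet that it meets.

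A *step* is the entry of a variable. Letting $\lambda\downarrow0$ gives the least squares fit on the final active set, and LARS *recovers* $\boldsymbol\beta$ if this fit equals $\boldsymbol\beta$. We will also index the path by its *progress* $u=\mathbf y^T\boldsymbol\theta/n$, which satisfies $du/dt=\|\mathbf r\|^2/n$.

### 2.2 The state evolution

Fix $\delta\in(0,1)$, $\sigma\ge0$, a bounded random variable $B$, and an independent standard Brownian motion $W$. Given a positive nondecreasing function $h$ and a function $m$, define
$$a(u)=\int_0^u\{Bm(v)+W(h(v))\}\,dv,\qquad T=\inf\{u:|a(u)|\ge1\},\tag{3}$$
$$\zeta(u)=Bm(u)1\{T>u\}-W(h(u))1\{T\le u\},$$
$$\alpha(u)=\delta^{-1}P(T\le u),\qquad M(u)=\sigma^2+\delta^{-1}E[B^2;T>u].$$
The *state evolution* is the pair of equations
$$\sigma^2m(u)+\delta^{-1}E[B\zeta(u)]=1,\qquad \sigma^2m(u)^2+\delta^{-1}E[\zeta(u)^2]=h(u).\tag{4}$$
A *solution* on an interval starting at $0$ is a continuous pair $(h,m)$, with $h$ positive and nondecreasing, that satisfies (4) with $\alpha<1$ and $M>0$. Every solution starts from $h(0)=m(0)=1/M(0)$.

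Here $B$ is the coefficient of a typical variable, $a$ is its value of $\mathbf x_j^T\boldsymbol\theta$ before entry, and $T$ is its entry time. The path $a$ need not be monotone, so a noise variable can touch $\pm1$ and then turn back. LARS keeps such a variable, and this is the source of its loss against the Lasso.

## 3 Theoretical properties

We begin with a deterministic result, in which $\boldsymbol\varepsilon$ is an arbitrary vector. It may include the contribution of weak variables.

**Condition 1.** *The vector $\boldsymbol\beta$ has at most $s\ge1$ nonzero entries. For some $0<c\le\bar c$ and some integer $K>100(\bar c/c)^2s$, every submatrix of $\mathbf X$ with at most $N=K+s\le p$ columns has full column rank and singular values in $[c,\bar c]$.*

The lower bound says that the robust spark of Fan and Lv (2013) exceeds $N$.

**Theorem 1.** *Assume Condition 1, and let $\nu=\max_{|\mathcal C|\le N}\|\mathbf P_{\mathcal C}\boldsymbol\varepsilon\|$. For every positive $\lambda\ge c\nu/\sqrt s$, LARS reaches level $\lambda$ in fewer than $K$ steps, and*
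$$\|\mathbf X(\widehat{\boldsymbol\beta}^\lambda-\boldsymbol\beta)\|\le11\lambda\sqrt s/c,\qquad\|\widehat{\boldsymbol\beta}^\lambda-\boldsymbol\beta\|\le11\lambda\sqrt s/c^2.$$
*If $\boldsymbol\varepsilon=\mathbf 0$, LARS recovers $\boldsymbol\beta$ in fewer than $K$ steps.*

For $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2I)$, a union bound gives $\nu\le\nu_0=3\sigma\sqrt{N\log(ep/N)}$ with probability at least $1-(ep/N)^{-N}$. The choice $\lambda=c\nu_0/\sqrt s$ then gives estimation error at most $11\nu_0/c$. For fixed $c$ and $\bar c$, this is the minimax rate $\sigma\sqrt{s\log(ep/s)}$ (Raskutti et al., 2011). Thresholding the LARS estimate at any $\tau>11\nu_0/c$ selects the true model if all nonzero coefficients have magnitude at least $2\tau$. No assumption is made on the order in which variables enter.

We next turn to exact asymptotics.

**Condition 2.** *We have $n/p\to\delta\in(0,1)$. The entries of $\mathbf X$ are i.i.d. $N(0,1/n)$, and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2I)$. The $\beta_j$ are i.i.d. copies of a bounded variable $B$ with $P(B\ne0)=\gamma\in(0,1)$. The design, errors and coefficients are independent.*

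**Theorem 2.** *Assume Condition 2. The state evolution has a unique maximal solution. It is defined on a bounded interval $[0,u_*)$, and $\min(1-\alpha,M)\to0$ as $u\uparrow u_*$. For each $u<u_*$, LARS reaches progress $u$ with probability tending to one, and at that point*
$$\frac{|\mathcal A|}n\to\alpha(u),\qquad\frac{\|\mathbf r\|^2}n\to\frac1{h(u)},\qquad\frac1\lambda\to\int_0^uh(v)\,dv$$
*in probability. The empirical distribution of $(\beta_j,\mathbf x_j^T\boldsymbol\theta,1\{j\in\mathcal A\})$ converges weakly in probability to the law of $(B,a(T\wedge u),1\{T\le u\})$.*

In particular, for $u>0$ the true positive proportion tends to $P(T\le u\mid B\ne0)$ and the false discovery proportion tends to $P(B=0\mid T\le u)$. Let $\alpha_*$ and $M_*$ be the limits of $\alpha$ and $M$ at $u_*$. They govern exact recovery.

**Theorem 3.** *Assume Condition 2 with $\sigma=0$. The following hold with probability tending to one.*

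*(a) If $\alpha_*<1$, LARS recovers $\boldsymbol\beta$, after $(\alpha_*+o_P(1))n$ steps.*

*(b) If $M_*>0$, a fixed positive fraction of the true variables never enters the LARS path.*

To compare this criterion with the Lasso, let $G\sim N(0,1)$ and define
$$\delta_\omega(\gamma)=\min_{\chi\ge0}f_\omega(\chi),\qquad f_\omega(\chi)=\gamma(1+\chi^2)+\omega(1-\gamma)E(|G|-\chi)_+^2.\tag{5}$$
The Donoho–Tanner curve is $\delta_1$. For $\sigma=0$, the end point of the Lasso path equals $\boldsymbol\beta$ with probability tending to one if $\delta>\delta_1(\gamma)$, and tending to zero if $\delta<\delta_1(\gamma)$ (see Amelunxen et al., 2014, for this form). Thus $p\delta_\omega$ is the sample size that the Lasso would need with $\omega$ times as many noise variables. Our main result is the following.

**Theorem 4.** *Assume Condition 2 with $\sigma=0$.*

*(a) For every $\gamma$ and every law of $B$, if $\delta>\delta_2(\gamma)$ then $\alpha_*\le\delta_2(\gamma)/\delta<1$, so LARS succeeds. Moreover,*
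$$\delta_2(\gamma)\le\delta_1(\gamma)+(2\log2)\gamma.$$

*(b) There are absolute constants $c_0,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and every law of $B$, if $\delta\le\delta_1(\gamma)+c_0\gamma$ then $M_*>0$, so LARS fails.*

*(c) Let $c'<2\log2$. For all sufficiently small $\gamma$ and every $\delta\le\delta_1(\gamma)+c'\gamma$, there is a law of $B$ with $P(B\ne0)=\gamma$ for which $M_*>0$.*

Since $s\sim\gamma p$, the cost of never dropping a variable in sparse problems lies between $c_0$ and $2\log2\approx1.39$ observations per true variable. The upper value is the exact worst case as $\gamma\to0$. In the band $\delta_1<\delta\le\delta_1+c_0\gamma$, the Lasso is exact, while no thresholding or refitting of the variables on the LARS path can find the true model.

Some questions remain open. Theorem 3 does not cover the boundary case $\alpha_*=1$, $M_*=0$. We do not prove that success is monotone in $\delta$ between the bounds of Theorem 4, or that the strict loss persists for large $\gamma$. Our results concern one pass of LARS, and not the outer loop of SAMS.

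## A Proofs of main results

Below, $C$ and $c_1$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 1

The key is a bound on the displacement of the walk that does not depend on the sizes of the coefficients.

**Lemma 1.** *Suppose that $\|\boldsymbol\varepsilon\|\le\nu$ and that $\|(I-\mathbf P_{\mathcal A(t)})\mathbf X\boldsymbol\beta\|\ge c\|\boldsymbol\beta_{\mathcal A(t)^c}\|$ for $t_0\le t<t_1$. If $s'$ true variables are inactive at $t_0$, then*
$$\|\boldsymbol\theta(t_1)-\boldsymbol\theta(t_0)\|\le5.7\sqrt{s'}/c+4.3(t_1-t_0)\nu.$$

*Proof.* Call the left side $D$, and put $L=t_1-t_0$. The active sets are nested, so $\mathbf r(t)^T\mathbf r(t')=\|\mathbf r(t')\|^2=\mathbf y^T\mathbf r(t')$ for $t\le t'$. Hence
$$\frac{D^2}2=\int_{t_0}^{t_1}(t-t_0)\|\mathbf r(t)\|^2dt=\int_{t_0}^{t_1}\mathbf y^T\{\boldsymbol\theta(t_1)-\boldsymbol\theta(t)\}\,dt.\tag{6}$$
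The first equality also shows that $\|\boldsymbol\theta(t_1)-\boldsymbol\theta(t)\|\le D$. Since $\mathbf x_j^T\boldsymbol\theta$ stays in $[-1,1]$ and is constant after $j$ enters, the last integrand is at most $2\|\boldsymbol\beta_{\mathcal A(t)^c}\|_1+\nu D$.

With $w=t-t_0$, apply to each inactive coefficient $b\neq0$ the inequality
$$2|b|\le c^2wb^2/4+(2|b|-c^2wb^2/4)_+.$$
The last term has integral $8/c^2$ over $w\ge0$. Also, $c^2\|\boldsymbol\beta_{\mathcal A(t)^c}\|^2\le2\|\mathbf r(t)\|^2+2\nu^2$. Thus (6) gives
$$D^2/2\le D^2/4+L^2\nu^2/4+8s'/c^2+L\nu D.$$
Equivalently, $(D-2L\nu)^2\le5L^2\nu^2+32s'/c^2$, and the lemma follows. ∎

Let $t_1$ be the smaller of $1/\lambda$ and the first time at which $|\mathcal A|\ge K$. Choose $\mathcal A'$ with $\mathcal A(t_1-)\subseteq\mathcal A'\subseteq\mathcal A(t_1)$ and $|\mathcal A'|=\min(K,|\mathcal A(t_1)|)$. Put $\mathcal C=\mathcal A'\cup\operatorname{supp}(\boldsymbol\beta)$.

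On $[0,t_1]$, $\mathbf P_{\mathcal C}\boldsymbol\theta$ is the walk (2) for the design $\mathbf X_{\mathcal C}$ and response $\mathbf P_{\mathcal C}\mathbf y$. Lemma 1 applies to it by Condition 1. Since $t_1\nu\le\sqrt s/c$, we get $\|\mathbf P_{\mathcal C}\boldsymbol\theta(t_1)\|\le10\sqrt s/c$. Therefore
$$|\mathcal A'|=\|\mathbf X_{\mathcal A'}^T\mathbf P_{\mathcal C}\boldsymbol\theta(t_1)\|^2\le100(\bar c/c)^2s<K.$$
It follows that $\mathcal A'=\mathcal A(t_1)$ and $t_1=1/\lambda$. Finally, $\mathbf X(\widehat{\boldsymbol\beta}^\lambda-\boldsymbol\beta)=\mathbf P_{\mathcal C}\boldsymbol\varepsilon-\lambda\mathbf P_{\mathcal C}\boldsymbol\theta(t_1)$ has norm at most $11\lambda\sqrt s/c$, and Condition 1 gives the estimation bound. If $\boldsymbol\varepsilon=\mathbf 0$, let $\lambda\downarrow0$. ∎

### A.2 Proof of Theorem 2

**An exact representation.** Write $\boldsymbol\varepsilon=\beta_0\mathbf x_0$, where $\beta_0=\sigma\sqrt n$ and $\mathbf x_0$ is a further Gaussian column that is never allowed to enter. In this subsection $\mathbf X$ and $\boldsymbol\beta$ include the index $0$, so that $\mathbf y=\mathbf X\boldsymbol\beta$.

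Let $\mathcal A_k$ and $\mathbf r_k$ be the active set and least squares residual after $k$ steps. While $\mathbf r_k\ne\mathbf 0$, put
$$h_k=n/\|\mathbf r_k\|^2,\qquad\mathbf g_k=h_k\mathbf r_k,\qquad\mathbf z_k=\mathbf X^T\mathbf g_k.$$
Between steps, $dt/du=h_k$ and $d(\mathbf X^T\boldsymbol\theta)/du=\mathbf z_k$. The vector $\mathbf z_k$ lies in the affine space
$$\mathcal L_k=\{\mathbf z\in\mathbb R^{p+1}:\mathbf z_{\mathcal A_k}=\mathbf 0,\ \boldsymbol\beta^T\mathbf z=n\}.$$
Let $\Pi_k$ be the projection onto $\mathcal L_k$, and $\mathbf Q_k$ its linear part. Set $h_{-1}=0$ and $\mathbf z_{-1}=\mathbf 0$.

**Lemma 2.** *Condition on $\boldsymbol\beta\ne\mathbf 0$. Almost surely, variables enter one at a time until $k=n$ or $\boldsymbol\beta_{\mathcal A_k^c}=\mathbf 0$, and then the path ends. Before the end, $(\mathcal A_k,h_k,\mathbf z_k)_k$ has the law of the sequence generated by the entry rule in (2) and*
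$$(h_k-h_{k-1})\xi_k=\operatorname{dist}(\mathbf z_{k-1},\mathcal L_k)^2,\qquad\mathbf z_k=\Pi_k\mathbf W(h_k).\tag{7}$$
*Here $\mathbf W$ is a standard Brownian motion in $\mathbb R^{p+1}$, $\xi_k$ is chi-square with $n-k$ degrees of freedom, and all are independent.*

*Proof.* Let $\mathcal V_k$ be the span of $\mathbf y$ and the active columns. Then $\mathbf g_k$ is the unique vector of $\mathcal V_k$ that is orthogonal to the active columns and has $\mathbf y^T\mathbf g_k=n$. Also, $h_k=\|\mathbf g_k\|^2/n$.

We use the following induction hypothesis. Given the history through step $k$, including $\mathbf y$ and the projections of all columns onto $\mathcal V_k$, the rows of $\mathbf X$ in an orthonormal basis of $\mathcal V_k^\perp$ are i.i.d. $N(\mathbf 0,\mathbf Q_k/n)$.

Given $\mathbf y$, the rows of $\mathbf X-\mathbf y\boldsymbol\beta^T/\|\boldsymbol\beta\|^2$ are i.i.d. $N(\mathbf 0,\mathbf Q_0/n)$. This yields the hypothesis and (7) for $k=0$, with $\xi_0=n\|\mathbf y\|^2/\|\boldsymbol\beta\|^2$.

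The next index $J$ is determined by the history, and $z_{k,J}\ne0$. Let $\mathbf w$ be the component of $\mathbf x_J$ in $\mathcal V_k^\perp$. Then $n\|\mathbf w\|^2=(\mathbf Q_k)_{JJ}\,\xi_{k+1}$, with $\xi_{k+1}$ independent of the history. The path ends exactly when $\mathbf w=\mathbf 0$, which almost surely means $k+1=n$ or $\boldsymbol\beta_{\mathcal A_{k+1}^c}=\mathbf 0$. Otherwise $\mathbf g_{k+1}=\mathbf g_k-z_{k,J}\mathbf w/\|\mathbf w\|^2$, so
$$h_{k+1}-h_k=\frac{z_{k,J}^2}{n\|\mathbf w\|^2}=\frac{\operatorname{dist}(\mathbf z_k,\mathcal L_{k+1})^2}{\xi_{k+1}}.$$

Now condition also on $\mathbf w$, and take $\mathbf w/\|\mathbf w\|$ as the first basis vector. The rows are independent with covariance $\mathbf Q_{k+1}/n$. The first has mean $\|\mathbf w\|(\mathbf Q_k)_{\cdot J}/(\mathbf Q_k)_{JJ}$, and the others have mean zero. This continues the induction and shows that
$$\mathbf z_{k+1}\sim N\big(\Pi_{k+1}\mathbf z_k,(h_{k+1}-h_k)\mathbf Q_{k+1}\big).$$
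Since $\Pi_{k+1}\Pi_k=\Pi_{k+1}$, this is the transition in (7).

Finally, a tie requires a nonzero linear form in the inactive coordinates of $\mathbf z_k$, determined by the earlier history, to vanish. This has probability zero, since $\mathbf z_k$ has a conditional density on $\mathcal L_k$, which in those coordinates is a hyperplane missing the origin. ∎

**A priori bounds.** Fix a small $\eta>0$. For a fixed set $\mathcal A\subseteq\{1,\dots,p\}$, $\|(I-\mathbf P_{\mathcal A})\mathbf y\|^2$ is $\|\boldsymbol\beta_{\mathcal A^c}\|^2/n$ times a chi-square variable with $d=n-|\mathcal A|$ degrees of freedom. That variable is below $xd$ with probability at most $(ex)^{d/2}$. A union bound over $2^p$ sets gives $c_\eta>0$, depending only on $\eta$ and $\delta$, such that with probability tending to one
$$\|(I-\mathbf P_{\mathcal A})\mathbf y\|\ge c_\eta\|\boldsymbol\beta_{\mathcal A^c}\|\quad\text{whenever }|\mathcal A|\le(1-\eta/2)n.\tag{8}$$
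The extreme singular values of the design tend to $\delta^{-1/2}\pm1$. Hence $\|\boldsymbol\theta\|\le C\sqrt n$ on the polytope, and the progress is bounded by a constant $\bar u$ independent of $\eta$.

Let $u_n$ be the first progress at which $\min(1-|\mathcal A|/n,\|\boldsymbol\beta_{\mathcal A^c}\|^2/n)\le\eta$. A step changes this minimum by $O(1/n)$. By (8), with probability tending to one, $h_k\le H:=2/(\eta c_\eta^2)$ through progress $u_n$.

**Approximate equations.** We now work with the sequence (7). The vector $\boldsymbol\zeta_k=\mathbf z_k-\mathbf W(h_k)$ is normal to $\mathcal L_k$. Its active coordinates are therefore $-W_j(h_k)$, and its inactive coordinates are $\beta_jm_k$ for a scalar $m_k$. Uniformly through $u_n$,
$$n^{-1}\boldsymbol\beta^T\boldsymbol\zeta_k=1+o_P(1),\qquad n^{-1}\|\boldsymbol\zeta_k\|^2=h_k+o_P(1).\tag{9}$$
The first relation holds because $\sup_{h\le H}|\boldsymbol\beta^T\mathbf W(h)|=O_P(\sqrt n)$.

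For the second, follow the squared distance from $\mathbf W$ to the current affine space. Replacing $\mathcal L_{i-1}$ by $\mathcal L_i$ adds $(h_i-h_{i-1})\xi_i$, by Pythagoras' theorem. As $\mathcal L_i$ has codimension $i+1$, Itô's formula gives
$$\|\boldsymbol\zeta_k\|^2=\sum_{i\le k}(\xi_i+i+1)(h_i-h_{i-1})+\text{a martingale}.$$
Here $\max_i|\xi_i+i+1-n|=o_P(n)$. The squared distance is at most $4n/\eta+2\|\mathbf W\|^2$, so the stopped martingale has expected quadratic variation $O(n)$. This proves (9), which in turn shows that $m_k$ is bounded.

Regard $h_k$ and $m_k$ as step functions $h^n$ and $m^n$ of the progress, held constant after $u_n$. Until variable $j$ enters, $\mathbf x_j^T\boldsymbol\theta$ is exactly the process (3) built from $(h^n,m^n)$ and $(\beta_j,W_j)$. So (9) says that $(h^n,m^n)$ satisfies (4) up to $o_P(1)$, with expectation replaced by the empirical average over $(\beta_j,W_j)_{j=1}^p$. The index $0$ supplies the terms in $\sigma^2$.

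**Passage to the limit.** Realize $(\beta_j,W_j)_{j\ge1}$ as one i.i.d. sequence. Any subsequence of sample sizes has a further subsequence along which the preceding estimates hold almost surely. Fix an outcome for which they hold, and for which the empirical law of $(\beta_j,W_j)$ converges weakly on $\mathbb R\times C[0,H]$ with bounded fourth moments.

By the Helly and Arzelà–Ascoli theorems, we can pass to a further subsequence on which $u_n\to u_\infty$, $h^n$ converges pointwise, and $\int_0^\cdot m^n$ converges uniformly. Let $a^n$ and $a$ be the corresponding maps (3) from $(B,W)$ to paths. Then $a^n(b_n,w_n)\to a(b,w)$ uniformly whenever $(b_n,w_n)\to(b,w)$.

By (18) below, the events $\max_{[0,v]}a=1$ and $\min_{[0,v]}a=-1$ are null for each $v$. The extended continuous mapping theorem therefore applies to $1\{T^n\le v_n\}$ whenever $v_n\to v$. It also applies to this indicator multiplied by any polynomial of degree at most two in $B$ and the value of $W$ at a convergent sequence of times. The resulting limits are the same under the empirical law and under the true law of $(B,W)$.

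This has two consequences. First, the empirical averages in the approximate equations can be replaced by expectations, at a uniform cost of $o(1)$. Second, the functions $F^n$ defined by (16) converge uniformly to a continuous $F$. By (17), $(h^n,m^n)$ converges uniformly to a solution on $[0,u_\infty]$, with $\min(1-\alpha,M)=\eta$ at $u_\infty$.

By Lemma 4, all these solutions agree on their common intervals. Letting $\eta\downarrow0$ gives the maximal solution, with $u_*\le\bar u$. For $u<u_*$, take $\eta<\min(1-\alpha(u),M(u))$. Every subsequential limit then has $u_\infty>u$, which proves the three scalar limits. The stopped value $a(T\wedge u)$ is a continuous function of the path outside the above null events for rational $v$ and for $v=u$. This gives the convergence of the empirical distribution. ∎

### A.3 Proof of Theorem 3

(a) Here $M_*=0$, so $P(B\ne0,T>u)\to0$ as $u\uparrow u_*$. Fix $0<\eta<(1-\alpha_*)/2$ and $u\in(u_*/2,u_*)$. Let $t_0$ be the time of progress $u$, and let $s'$ be the number of true variables that are then inactive. Let $t_1$ be the time at which $\lceil\eta n\rceil$ further steps have been taken or the path ends, whichever is first. By (8) and Lemma 1,
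$$\|\boldsymbol\theta(t_1)-\boldsymbol\theta(t_0)\|^2\le33s'/c_\eta^2.$$

Fix $\varrho\in(0,1)$. A variable entering in $(t_0,t_1]$ either has $1-\varrho\le|\mathbf x_j^T\boldsymbol\theta(t_0)|<1$, or its value $\mathbf x_j^T\boldsymbol\theta$ moves by more than $\varrho$. Given $B$, the variable $a(u)$ is Gaussian with variance at least $h(0)u^2$. By Theorem 2, there are thus at most $C\varrho n+o_P(n)$ variables of the first kind. There are at most $33\|\mathbf X\|_{\rm op}^2s'/(c_\eta\varrho)^2$ of the second kind, and $s'/p\to P(B\ne0,T>u)$.

Choose $\varrho$ small and then $u$ close to $u_*$. With probability tending to one, the total is below $\eta n$, so the path ends at $t_1$ with fewer than $n$ active variables. By Lemma 2 all true variables are then active, and least squares returns $\boldsymbol\beta$. Since $\eta$ is arbitrary, the step count follows.

(b) Here $\alpha_*=1$. Suppose $|B|\le b$. At any fixed $u<u_*$, with probability tending to one, at least $nM_*/(2b^2)$ true variables are inactive. For $u$ close to $u_*$, fewer than $nM_*/(4b^2)$ steps remain. ∎

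### A.4 Proof of Theorem 4

Changing the signs of both $B$ and $W$ on $\{B<0\}$ leaves (4) unchanged, so assume $B\ge0$. Let $P_0$ and $E_0$ be conditional on $B=0$. Put
$$Z(u)=\int_0^uW(h(v))\,dv,\quad\mu(u)=\int_0^um,\quad t(u)=\int_0^uh,\quad q(u)=\operatorname{Var}Z(u),\quad\bar a(u)=a(T\wedge u).$$
Then $a=B\mu+Z$ and $\bar a(u)-Z(u)=\int_0^u\zeta$. Equation (4) and Lemma 3 give the two identities on which the proof rests:
$$E[B\bar a(u)]=\delta u,\qquad E\{\bar a(u)-Z(u)\}^2=\delta q(u).\tag{10}$$

We also need a reflection principle. The velocity of $a$ at time $T$ points outward. So on $\{B=0,T\le u\}$,
$$\bar a(u)Z(u)-1=|W(h(T))|(u-T)+S,\tag{11}$$
where, given the past at $T$, $S$ is centered Gaussian with variance at most $q(u)$. The left side is thus at least as likely to exceed $x$ as to fall below $-x$. It follows that
$$P_0(T\le u)\le2P(|Z(u)|\ge1),\qquad E_0\{\bar a(u)-Z(u)\}^2\le2E(|Z(u)|-1)_+^2.\tag{12}$$
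The same argument at level $x$ gives $P(\sup_{v\le u}|Z(v)|\ge x)\le2P(|Z(u)|\ge x)$.

Finally, write $g_i(\chi)=E(|G|-\chi)_+^i$ and $g_0(\chi)=P(|G|\ge\chi)$. Integration by parts gives $\chi g_1+g_2=g_0$ and $\chi g_2+g_3=2g_1$. As $\chi\to\infty$, $g_i\sim i!\,g_0/\chi^i$. The minimizer $\chi_\omega>0$ in (5) solves $\gamma\chi=\omega(1-\gamma)g_1(\chi)$. Hence
$$\delta_\omega=\gamma+\omega(1-\gamma)g_0(\chi_\omega),\qquad\omega\frac{\partial\delta_\omega}{\partial\omega}=\gamma\,\frac{\chi_\omega g_2(\chi_\omega)}{g_1(\chi_\omega)}\le2\gamma.\tag{13}$$
Integrating gives $\delta_2\le\delta_1+(2\log2)\gamma$. As $\gamma\to0$ we have $\delta_1\to0$ and $\chi_\omega\to\infty$, so $\delta_\omega=\delta_1+(2\log\omega-o(1))\gamma$ for $\omega\in[1,2]$.

**Part (a).** The stopped value $\bar a(u)$ is nondecreasing in the path $a$ for the pointwise order. Also, $\operatorname{Cov}(Z(v),Z(u))\ge0$ for all $v$. Condition on $B$ and on the component of the process $Z$ that is independent of $Z(u)$. Then $\bar a(u)$ is a nondecreasing function of $Z(u)$. So $E[\bar a(u)Z(u)\mid B]\ge0$, and $E[\{\bar a(u)-Z(u)\}^2\mid B]\le1+q(u)$.

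Use this bound for $B\ne0$ and (12) for $B=0$. Then (10) gives
$$\delta\le f_2\big(q(u)^{-1/2}\big),\qquad0<u<u_*.$$
If $\delta>\delta_2$, the continuous function $q$, which starts at $0$, can never reach $\chi_2^{-2}$. By (12) and (13), $\delta\alpha(u)\le\gamma+2(1-\gamma)g_0(\chi_2)=\delta_2$. This proves (a).

**Preparation for (b) and (c).** Suppose that $M_*=0$ and $\delta\le\delta_1+2\gamma$, with $\gamma$ small. We bound $\delta$ from below. Constants are now absolute, and $o(\gamma)$ is uniform over $\delta$ and the law of $B$.

By (10), $\sqrt{\delta q}\ge\sqrt q-1$, so $q$ has a finite limit $q_*$. The increments of $Z$ are positively correlated, so $Z(u)$ converges in $L^2$ to some $Z_*$. Since $M_*=0$, we have $T<u_*$ almost surely on $\{B\ne0\}$. Thus $\bar a(u)$ also has a limit $\bar a_*$, and (10) and (11) extend to $u=u_*$.

Put $\chi=q_*^{-1/2}$ and $G=\chi Z_*$. Then $\delta=E(\chi\bar a_*-G)^2$. The noise variables satisfy
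$$E_0(\chi\bar a_*-G)^2\ge g_2(\chi)+\Lambda,\qquad\Lambda=E_0[(\chi-|G|)_+^2;T<u_*].\tag{14}$$
In particular $(1-\gamma)g_2(\chi)\le\delta$, so $\chi\to\infty$ as $\gamma\to0$. We claim that the true variables satisfy
$$E[(\chi\bar a_*-G)^2;B\ne0]=\gamma(1+\chi^2)+o(\gamma).\tag{15}$$
Let $\mathcal W=\{B>0,\bar a_*=-1\}$ be the event of entry with the wrong sign. The error in (15) is at most $4\chi\sqrt{\gamma P(\mathcal W)}$. It therefore suffices to show that $P(\mathcal W)\le C\gamma e^{-c_1\chi^2}$.

Let $Z^\#=\sup|Z|$, $\Omega=\{Z^\#\le0.01\}$ and $p_1=E[3+2Z^\#;\Omega^c]$. By reflection, $p_1\le Ce^{-c_1\chi^2}$. For $L\in\{2^i:i\in\mathbb Z\}$, let $u_L$ be the first time that $\mu=-L$, and let $v_L$ be the last earlier time that $\mu=-L/2$. Call $L$ admissible if $u_L<u_*$ exists and $|\mu|\le5L$ on $[0,u_L]$.

For admissible $L$, put $x=BL$ and $\Delta_L=\bar a(u_L)-\bar a(v_L)$. By (10), $E[x\Delta_L]\ge0$. We bound $\Delta_L$ from above in three cases.

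* If $x\le0.1$, there is no exit by time $u_L$ on $\Omega$. Comparing $\Delta_L$ with $a(u_L)-a(v_L)$, whose conditional mean is $-x/2$, gives $E[\Delta_L\mid B]\le p_1$.
* If $x>0.1$, then $\Delta_L\le0$ on $\Omega$. Indeed, an exit during $[v_L,u_L]$ can only be at $-1$, and $a(u_L)-a(v_L)\le-x/2+0.02$. If in addition $x\in[1/4,1/2)$ and $T>v_L$, there is no such exit and $x\Delta_L\le-1/40$.
* If $x>0.1$, then on $\Omega^c$ we have $\Delta_L\le2\cdot1\{T>v_L\}\le2\cdot1\{x\le2+2Z^\#\}$.

For fixed $B>0$ the values of $x$ are geometric in $L$. Summing over admissible $L$ therefore gives
$$\frac1{40}\sum_LP\big(\Omega,\ T>v_L,\ BL\in[1/4,1/2)\big)\le5\gamma p_1.$$
On $\mathcal W\cap\Omega$, we have $B\mu(T)\le-0.99$ and $B|\mu|\le1.01$ on $[0,T]$. So the $L$ with $BL\in[1/4,1/2)$ is admissible and has $v_L<T$. Hence $P(\mathcal W)\le201\gamma p_1$, which proves (15).

**Part (b).** Suppose further that $\delta\le\delta_1+\gamma$. By (14) and (15),
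$$\delta\ge f_1(\chi)+(1-\gamma)\Lambda-o(\gamma).$$
Since $f_1(\chi)\ge\delta_1$, it suffices to prove $\Lambda\ge c_1\gamma$.

The last display gives $f_1(\chi)\le\delta_1+2\gamma\le f_1(\chi-3/\chi)+2\gamma$. Hence $3\gamma\le g_2(\chi-3/\chi)\le Cg_0(\chi)/\chi^2$. Therefore
$$g_0(\chi)\ge c_1\gamma\chi^2,\qquad\delta\le f_1(\chi)+\gamma\le Cg_0(\chi).$$
Choose $u$ with $q(u)=q_*-q_*^2$. Since $1/q(u)\le\chi^2+2$,
$$P\big(1\le Z(u)\le1+q_*\big)\ge c_1g_0(\chi).$$

We have $E[W(h(u))\mid Z(u)]=t(u)Z(u)/q(u)$. The second equation in (4) and Jensen's inequality give
$$\delta h(u)\ge(1-\gamma)E[W(h(u))^2;|Z(u)|\ge1]\ge c_1g_0(\chi)\,t(u)^2/q_*^2.$$
Thus $t(u)^2\le Cq_*^2h(u)$. We use this to show that the rest of the path fluctuates at least as much as it drifts. Put
$$d_1=\operatorname{Cov}(Z_*-Z(u),Z(u))=t(u)(u_*-u),\qquad d_2=\operatorname{Var}(Z_*-Z(u))\ge h(u)(u_*-u)^2.$$
Then $0\le d_1\le Cq_*\sqrt{d_2}$ and $2d_1+d_2=q_*^2$, so $d_2\ge c_1q_*^2$.

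Given $Z(u)\in[1,1+q_*]$, the increment $Z_*-Z(u)$ is Gaussian with mean in $[0,Cq_*]$. Its variance $d_2-d_1^2/q(u)$ lies in $[c_1q_*^2,q_*^2]$, because $q_*$ is small. So with conditional probability at least $c_1$, we have $Z_*\in[1-2q_*,1-q_*]$. On this event a noise variable has entered, and yet $\chi-|G|\ge1/\chi$. Hence $\Lambda\ge c_1g_0(\chi)/\chi^2\ge c_1\gamma$. This proves (b).

**Part (c).** Fix $\omega\in(1,2)$ with $2\log\omega>c'$, a small $\gamma$, and $\delta\le\delta_1+c'\gamma$. Given $B\ne0$, let $B$ be uniform on $\{2^{-1},\dots,2^{-J}\}$. Suppose that $M_*=0$ for every $J$, and let $J\to\infty$. By (10), $\sqrt{\delta q_*}\ge\sqrt\gamma(1-\sqrt{q_*})$, so $\chi$ stays bounded.

We first show that the drift in (11) vanishes. For any $x>0$, (10) gives
$$\delta(u_*-u)\le2E[B;T>u]\le4\gamma x/J+2\delta M(u)/x.$$
Optimizing in $x$ yields $(u_*-u)^2\le32\gamma M(u)/(\delta J)$. While $\alpha(u)\le1-\eta$, (8) and Theorem 2 give $hM\le c_\eta^{-2}$. So on this range $h(u)(u_*-u)^2\le C_\eta/J$, with $C_\eta$ independent of $J$.

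Split the range at the points $v_i$ where $h$ first equals $2^ih(0)$, $i\ge0$, and put $\varsigma_i^2=h(v_i)(u_*-v_i)^2$. Since $q_*=h(0)u_*^2+\int(u_*-u)^2dh(u)$, we have $\sum_i\varsigma_i^2\le2q_*$. Doob's inequality on each piece gives
$$E\sup_{\alpha(u)\le1-\eta}|W(h(u))(u_*-u)|^4\le C\sum_i\varsigma_i^4\to0.$$
Entry occurs after this range with probability at most $\delta\eta$. As $\eta$ is arbitrary, the drift in (11) at $u=u_*$ tends to zero in probability.

Let $Y=(\bar a_*Z_*-1)1\{T<u_*\}$. Both $Y$ and $S$ have bounded fourth moments, and $S$ is conditionally symmetric. Hence
$$E_0(\bar a_*-Z_*)^2=E_0Y^2=2E_0Y_+^2+o(1).$$
Moreover, by (11),
$$E(|Z_*|-1)_+^2=E_0Y_+^2+E_0(-Y-2)_+^2\le E_0Y_+^2+E(|Z_*|-3)_+^2.$$
Thus $E_0(\chi\bar a_*-G)^2\ge2g_2(\chi)-2g_2(3\chi)-o(1)$, which is at least $\omega g_2(\chi)-o(1)$ when $\gamma$ is small. Combining this with (15) and letting $J\to\infty$ gives
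$$\delta\ge\delta_\omega-o(\gamma)=\delta_1+(2\log\omega)\gamma-o(\gamma).$$
For small $\gamma$, this contradicts $\delta\le\delta_1+c'\gamma$. ∎

## B Technical details for the state evolution

Let $h$ be nondecreasing with $0<h\le H$, and let $m$ be bounded. The event $\{T\le u\}$ is determined by $B$ and by $W$ up to time $h(u)$. Define
$$F(u)=E[\psi;T\le u]\in\mathbb R^4,\qquad\psi=\big(1,\ B^2,\ BW(H),\ W(H)^2-H\big).\tag{16}$$
By the martingale property, (4) is equivalent to
$$\alpha=\frac{F_1}\delta,\qquad M=M(0)-\frac{F_2}\delta,\qquad m=\frac{1+F_3/\delta}M,\qquad h=\frac{Mm^2+F_4/\delta}{1-\alpha}.\tag{17}$$
So $(h,m)$ is a Lipschitz function of $F$ when $1-\alpha$ and $M$ are bounded away from zero.

Write $a(v)=vV+\rho(v)$, where $V=W(h(0))$ is independent of $\rho$. Then
$$\{T\le u\}=\{V\ge b_+(u)\}\cup\{V\le-b_-(u)\},\qquad b_\pm(u)=\min_{0<v\le u}\frac{1\mp\rho(v)}v.\tag{18}$$
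The events $\max_{[0,u]}a=1$ and $\min_{[0,u]}a=-1$ are $\{V=\pm b_\pm(u)\}$, and so are null.

**Lemma 3.** *For any solution and $v\le u$, we have $\sigma^2m(v)m(u)+\delta^{-1}E[\zeta(v)\zeta(u)]=h(v)$.*

*Proof.* Split the expectation according to whether $T\le v$. By the martingale property and the first equation in (4), the left side equals
$$\delta^{-1}E[W(h(v))^2;T\le v]+m(v)\big\{1+\delta^{-1}E[BW(h(v));T\le v]\big\}.$$
This does not depend on $u$, and at $u=v$ it equals $h(v)$. ∎

**Lemma 4.** *Two solutions $(h,m)$ and $(\tilde h,\tilde m)$ on $[0,u_0]$ coincide.*

*Proof.* Build both from the same $(B,W)$, and let $H$ bound $h$ and $\tilde h$. Constants may depend on the two solutions. Write $h_\circ=h(0)=\tilde h(0)$.

*Step 1: the clocks increase at a definite rate.* For $u<u'$, Lemma 3 gives
$$\delta\{h(u')-h(u)\}\ge E\{\zeta(u')-\zeta(u)\}^2\ge E[W(h(u'))^2;B=0,\ u<T\le u'].$$
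Consider the event that $B=0$ and $|W-V|\le1/(4u_0)$ on $[h_\circ,H]$. It has positive probability and is independent of $V$. On it, the function $(1-\rho(v))/v$ is within $1/(4u_0)$ of $1/v$ and has derivative at most $-1/(2v^2)$. If $V$ equals its value at $v$, then $W(h(\cdot))\ge1/(2v)$ throughout, and $T=v$. Integrating over $V$ gives
$$h(u')-h(u)\ge\int_u^{u'}\ell(v)\,dv,\qquad\ell(v)=c_1\exp\{-0.6/(h_\circ v^2)\}.\tag{19}$$
The same bound holds for $\tilde h$. Note that $\ell$ is increasing.

*Step 2: close paths give close coefficients.* Put
$$D(u)=|h(u)-\tilde h(u)|+|m(u)-\tilde m(u)|,\qquad\Delta(u)=\sup_{v\le u}|\rho(v)-\tilde\rho(v)|,$$
and let $R=\sup_{v\le u}\max(|\rho'(v)|,|\tilde\rho'(v)|)$. All four thresholds in (18) lie within $R$ of $1/u$, and the minima are attained where $1/v\le1/u+2R$. Hence $|b_\pm-\tilde b_\pm|\le(1/u+2R)\Delta(u)$. Integrating over $V$ gives $\|F(u)-\tilde F(u)\|\le E[\Gamma\Delta(u)]$, where
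$$\Gamma=C\big(1+u^{-1}+R+|W(H)-V|\big)^3\exp\{-(u^{-1}-R)_+^2/(2h_\circ)\}.$$

We claim that $E\Gamma^2\le C\ell(u)$. This is clear for $u$ bounded away from zero. On $\{R\le1/(10u)\}$, the squared exponential is at most $\exp\{-0.81/(h_\circ u^2)\}$. Since $h(u)$ and $\tilde h(u)$ tend to $h_\circ$, the Brownian maximal inequality gives $P(R>1/(10u))\le\exp\{-2/(h_\circ u^2)\}$ for small $u$. The Cauchy–Schwarz inequality now proves the claim. With (17), we obtain
$$D(u)^2\le C\ell(u)\,E\Delta(u)^2.\tag{20}$$
In particular, $I(u)=\int_0^uD^2/\ell$ is finite.

*Step 3: close coefficients give close paths.* Let $U(v)=\int_0^v\{W(h(x))-W(\tilde h(x))\}\,dx$. The covariance of the integrands at $x<x'$ is bounded by the overlap of the two intervals between $h$ and $\tilde h$ at those points. By (19), this overlap is at most $\{D(x)-\ell(x)(x'-x)\}_+$. Integrating shows that $\operatorname{Var}U(v)\le I(v)$.

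The Gaussian process $U$ is Lipschitz with constant $2\sup_{[0,H]}|W|$. Taking a grid of mesh $\sqrt{I(u)}$ and using the usual bound for a Gaussian maximum, we get
$$E\sup_{v\le u}U(v)^2\le CI(u)\log\{e+1/I(u)\},$$
where the right side is read as zero if $I(u)=0$. The remaining part of $\rho-\tilde\rho$ is $B\int(m-\tilde m)$, whose square is at most $CI(u)$.

By (20), $I'\le CI\log(e+1/I)$, and $I(0)=0$. Since $\int_0^1dx/\{x\log(e+1/x)\}=\infty$, Osgood's criterion gives $I\equiv0$. Hence $D\equiv0$. ∎
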